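\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\F}{\mathcal F}
\newcommand{\wcf}{\mathcal F_m^{\mathrm W}}
\newcommand{\cbfc}{C_{\mathrm{BFC}}}
\newcommand{\I}{\mathsf I}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Capacity of Boolean function computation for classes closed under renaming of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Boolean function computation via channels, a receiver wants the value of a function $f\in\F$ at an $m$-bit message, while the transmitter knows only the class $\F$. Zhu and Frey determined the capacity within a factor of $2$ when $\F$ consists of all functions of a given Hamming weight. We consider arbitrary classes closed under renaming of the variables, including the class generated by a single formula. Let $2^s$ be the largest Hamming distance from a member of $\F$ to the symmetric functions. Assume that $s/\log m\to\infty$, and that the error probability $\lambda$ tends to zero with $\log(1/\lambda)=o(s)$. We prove that the optimal blocklength over a discrete memoryless channel of capacity $C>0$ is $(1+o(1))s/C$ in each of three cases: $s=\Omega(m)$; $\lambda\le 1/m$; or $\F$ is also closed under negation of variables and $s\ge m^{1/2-o(1)}$. The exponent $1/2$ cannot be lowered. Outside these cases we find the smallest blocklength possible for a given $s$, up to a factor $1+o(1)$ and an additive $O(\log m)$. Among classes closed under both operations it is attained by Hamming balls. The results also remove the factor of $2$ for the weight classes in the medium regime.
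\end{abstract}

\section{Introduction}

We study how many channel uses are needed to evaluate a propositional formula at a remote message. As an example, suppose that a monitor observes $m$ servers and sets $x_i=1$ if server $i$ has failed. It reports to an operator over a noisy channel. If one file is stored on servers $1,2$ and another on servers $2,3,4$, then data has been lost exactly when
\[
f_{\mathrm{loss}}(x):=(x_1\land x_2)\lor(x_2\land x_3\land x_4)
\]
equals $1$. The monitor does not know where the files are stored, so its report must also serve every formula obtained from $f_{\mathrm{loss}}$ by renaming the variables. The usual syntactic classes have the same closure property: conjunctions, normal forms with a given number of terms, threshold functions, and circuits of a given size.

This is an instance of the Boolean function computation (BFC) problem of Zhu and Frey \cite{ZF,ZFisit}. The transmitter encodes $x\in\{0,1\}^m$ into $n$ channel symbols, and the receiver must recover $f(x)$ for a function of its choice from a known class $\F$. The problem contains identification via channels \cite{AD}, and it belongs to Ahlswede's general theory of information transfer \cite{Ahl}. For the class of all functions with Hamming weight $|f^{-1}[1]|=w$, it is shown in \cite{ZF} that the largest $m$ grows with $n$ at a speed between linear and exponential, according to whether $w$ is small, medium or large. The corresponding capacity is found there within a factor of $2$. Constructions based on Reed--Solomon codes are given in \cite{HYZ}.

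One motivation in \cite{ZF} is the evaluation of formulas, and several classes of formulas are placed inside weight classes there. Such an inclusion gives a code, but it gives no converse. The converse in \cite{ZF} counts nearly disjoint functions, and needs $2^{\Omega(w)}$ of them. A formula has only $m!$ renamings, which is far fewer in the medium and large regimes. One might therefore expect structured classes to be much cheaper than their weight suggests.

The main contribution of this paper is to show that, in a wide range, they are not. The relevant parameter is the \emph{reduced weight} $2^s$, the largest distance from a member of the class to the symmetric functions. Throughout we assume that $s/\log m\to\infty$, which excludes the small regime, and that the error probability $\lambda$ vanishes with $\log(1/\lambda)=o(s)$. Let $k$ be the radius of a Hamming ball of volume about $2^s$. Theorem~\ref{thm:main} states that the optimal blocklength $n^*$ of every class closed under renaming satisfies
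\[
(1-o(1))\min\{s,\,k\log\nu\}\le Cn^*\le(1+o(1))s,
\]
where $\nu=1/\lambda$ in general, and $\nu=k/\lambda$ if the class is also closed under negation of variables.

The two sides agree if $s=\Omega(m)$, or if $\lambda\le1/m$, or if negations are allowed and $s\ge m^{1/2-o(1)}$. In these cases a single encoder, which knows nothing about the class except $s$, is asymptotically optimal. For instance, every class closed under renaming with $s\sim\gamma m$, $\gamma>0$, has computation capacity exactly $C/\gamma$. When the two sides differ, each is attained by some class, up to lower order terms and an additive $O(\log m)$. We also show that a class closed under both operations can beat the upper bound only if its functions are locally as dense as Hamming balls. This determines the blocklength for the weight classes and for disjunctive normal forms whenever $s/\log m\to\infty$.

Logarithms are to base $2$, $h$ is the binary entropy function, and $[m]=\{1,\dots,m\}$ with $m\ge2$. Messages are added modulo $2$. We write $|x|$ for the number of ones in $x$, $e_i$ for the $i$th unit vector, and $\tau_{ij}x$ for $x$ with coordinates $i$ and $j$ exchanged. The number of coordinates in $T\subseteq[m]$ at which $x$ and $c$ differ is $d_T(x,c)$.

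\section{Problem formulation, auxiliary results, and examples}

We fix a discrete memoryless channel with alphabets $\mathcal X,\mathcal Y$ and Shannon capacity $C>0$. A class $\F$ is a set of functions from $\{0,1\}^m$ to $\{0,1\}$. The next two definitions are those of \cite{ZF}, with a common bound for the two kinds of error.

\begin{definition}[BFC code]
An $(n,m,\F,\lambda)$ code assigns a distribution on $\mathcal X^n$ to each message $x$, and a decoder $\hat f:\mathcal Y^n\to\{0,1\}$ to each $f\in\F$, so that $\Pr[\hat f(Y^n)\ne f(x)\mid x]\le\lambda$ for all $x$ and $f$. The least $n$ for which such a code exists is $n^*(\F,\lambda)$.
\end{definition}

\begin{definition}[Computation capacity]
A rate $R$ is achievable for $\{\F_m\}_m$ with the rate function $L$ if, for all $\lambda,\eta>0$ and all large $n$, there is an $(n,m,\F_m,\lambda)$ code with $m\ge L(R-\eta,n)$. The supremum of these rates is $\cbfc$.
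\end{definition}

\subsection{Closure properties and the reduced weight}

A class is \emph{closed under renaming} if, together with $f$, it contains $x\mapsto f(\pi x)$ for every permutation $\pi$ of the coordinates. It is \emph{closed under negation} if it contains $x\mapsto f(x+y)$ for every $y$. A function is \emph{symmetric} if it depends only on $|x|$.

\begin{definition}[Reduced weight]
Let $S(f)$ be the least number of values of $f$ that must be changed to make it symmetric, and let $S(\F):=\max_{f\in\F}S(f)$. If $S(\F)\ge1$, define $s$ and the real number $k\in[0,m/2]$ by
\[
s:=\log S(\F)=m\,h(k/m).
\]
\end{definition}

Since the zero function is symmetric, $S(f)$ is at most the Hamming weight of $f$. Standard bounds on $h$ give
\begin{equation}\label{eq:sk}
\max\{2k,\ k\log(m/k)\}\le s\le k\log(em/k).
\end{equation}
If $k<1$, then $s<mh(1/m)\le3\log m$. Hence $s\ge4\log m$ implies $k\ge1$, and then
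\begin{equation}\label{eq:klarge}
k\ge\frac{s}{3\log m}.
\end{equation}

A \emph{level set} of $\F$ is a nonempty set of the form
\[
A=\{x: f(x)=v,\ |x|\equiv v'\ (\mathrm{mod}\ 2)\},\qquad f\in\F,\quad v,v'\in\{0,1\}.
\]
For a bijection $g$ of $\{0,1\}^m$, put $D_f(g):=|\{x:f(g(x))\ne f(x)\}|$. Let $S'(f)$ be the distance from $f$ to the nearest function that depends only on the parity of $|x|$. The following lemma is proved in Appendix~\ref{app:weight}.

\begin{lemma}\label{lem:weight}
\begin{enumerate}
\item Every $f$ satisfies $\frac12\max_{i,j}D_f(\tau_{ij})\le S(f)\le m\max_{i,j}D_f(\tau_{ij})$.
\item If $\F$ is closed under negation, then $S(f)\le S'(f)\le2mS(\F)$ for all $f\in\F$. If moreover $S(\F)\ge1$, then some level set satisfies $S(\F)/2\le|A|\le2mS(\F)$.
\end{enumerate}
\end{lemma}

Let $\deg(A)$ be the average, over $a\in A$, of the number of points of $A$ at distance exactly $2$ from $a$. A Hamming sphere of radius $k$ has $\deg(A)=k(m-k)$. By Lemma~\ref{lem:spectral} below, $km$ is the largest possible order for sets of comparable size.

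\begin{definition}[Scattered classes]
A sequence of classes is \emph{scattered} if it has level sets $A$ with $\log|A|\ge(1-o(1))s$ and $\deg(A)=o(km)$.
\end{definition}

\subsection{Examples}

\begin{example}[Weight classes]\label{ex:weight}
Let $\wcf(w)$ be the class of all functions of Hamming weight $w\le2^{m-1}$, where $\log w/\log m\to\infty$. It is closed under renaming and negation. A member that vanishes whenever $x_1=1$ has $S'(f)=w$, so $s=\log w-O(\log m)$ by Lemma~\ref{lem:weight}. The class is scattered. Indeed, place $\min\{w,\lceil2^m/(4m)\rceil\}$ of the ones of $f$ on a shortened extended Hamming code, and the others on messages of odd weight. The first group is a level set with $\deg(A)=0$. The same conclusions hold for the class $\wcf(\le w)$ of functions of weight at most $w$, for $w$ up to $2^m$.
\end{example}

\begin{example}[Conjunctions]\label{ex:and}
Conjunctions of $m-d$ unnegated variables, $0<d<m$, form a class closed under renaming but not under negation. Each has weight $2^d$. Exchanging a variable that occurs with one that does not changes $2^d$ values, so $d-1\le s\le d$.
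\end{example}

\begin{example}[Disjunctive normal forms]\label{ex:dnf}
Consider disjunctions of at most $t$ terms, each with at least $m-d$ literals, where $0\le d<m$. This class is closed under both operations. Its members have weight at most $2^\sigma$, where $\sigma:=\min\{m,d+\log t\}$. One member is the indicator of $\{0\}\times\mathcal C\times\{0,1\}^d$, where $\mathcal C$ is a code of minimum distance at least $3$ with $\min\{t,\lceil2^{m-d-1}/(2m)\rceil\}$ words. Thus $s=\sigma-O(\log m)$, and there is a level set with $\log|A|=\sigma-O(\log m)$ and $\deg(A)\le d^2$. If $\log m=o(\sigma)$ and $\sigma=o(m)$, the class is scattered, because $s^2/(km)\le h(k/m)\log(em/k)\to0$.
\end{example}

\begin{example}[Balls and bits of sparse messages]\label{ex:balls}
For $1\le d\le m/4$, let
\[
\F^{\mathrm{ball}}_m(d):=\{x\mapsto\one_{|x+y|\le d}\}_{y\in\{0,1\}^m},\qquad
\F^{\mathrm{bit}}_m(d):=\{x\mapsto x_j\one_{|x|\le d}\}_{j\in[m]}.
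\]
Both are closed under renaming, and the first is closed under negation. All members have weight at most $2^{mh(d/m)}$. Lemma~\ref{lem:weight} with $\tau_{12}$ gives $S(f)\ge\binom{m-2}{d}$ for $y=e_1$, and $S(f)\ge\binom{m-2}{d-1}$ for $j=1$. So $s=mh(d/m)-O(\log m)$ for both classes.
\end{example}

\subsection{Connection to one-way communication complexity}

Over the noiseless binary channel, $n^*$ is the randomized one-way communication complexity of $(x,f)\mapsto f(x)$. Ghazi, Kamath and Sudan \cite{GKS} characterize permutation-invariant problems up to polynomial factors and small additive terms. They allow partial functions, but both parties hold $m$-bit strings. Here the functions are total, the receiver's input is an arbitrary truth table, and we seek the leading constant.

The ball class is the $d$-Hamming distance problem. Its public-coin complexity has order $d\log(d/\lambda)$ for $d^2<\lambda m$, even with interaction \cite{HSZZ,Sag}. The class $\F^{\mathrm{bit}}_m(d)$ corresponds to approximate membership and sparse indexing, of order $d\log(1/\lambda)$ \cite{CFGMW,JW}. Our converse extends the one-way forms of these two bounds, with leading constant one, to all classes with the same closure properties and reduced weight.

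Three ingredients come from earlier work. The code in Theorem~\ref{thm:ach} is essentially the membership scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh \cite{BMRV}, with the expanders of \cite{GUV}. Lower bounds from shattered sets and from trees of queries appear in \cite{KNR,FX}, and our induction is a weighted version of the tree argument. Lemma~\ref{lem:spectral} is a weak form of an inequality of Samorodnitsky \cite{Sam}.

\section{Main results}

Asymptotic statements refer to any sequence of lengths $m\to\infty$. The quantities $s$, $k$ and $\lambda$ depend on $m$.

\begin{theorem}[Blocklength of classes closed under renaming]\label{thm:main}
Let each $\F_m$ be closed under renaming, with $s/\log m\to\infty$. Let $\lambda\to0$ with $\log(1/\lambda)=o(s)$. Then
\begin{equation}\label{eq:main}
(1-o(1))\min\{s,\,k\log\nu\}\le Cn^*(\F_m,\lambda)\le(1+o(1))s
\end{equation}
holds with $\nu=1/\lambda$. If the classes are also closed under negation, it holds with $\nu=k/\lambda$. Moreover,
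\[
Cn^*(\F_m,\lambda)=(1+o(1))s
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $s=\Omega(m)$;
\item[(b)] $\lambda\le1/m$;
\item[(c)] the classes are closed under negation and $s\ge m^{1/2-o(1)}$;
\item[(d)] the classes are closed under negation and scattered.
\end{itemize}
\end{theorem}

By Example~\ref{ex:weight} and case (d), the upper bound in \eqref{eq:main} is attained for every admissible growth of $s$. The next result shows that the lower bound is attained as well, up to an additive $O(\log m)$.

\begin{proposition}[The easiest classes]\label{prop:sharp}
Let $d\to\infty$ with $d\le m/4$, and let $\lambda$ be as in Theorem~\ref{thm:main}. Take $\F_m=\F_m^{\mathrm{ball}}(d)$ with $\nu=k/\lambda$, or $\F_m=\F_m^{\mathrm{bit}}(d)$ with $\nu=1/\lambda$. Then $k\sim d$ and
\[
Cn^*(\F_m,\lambda)\le(1+o(1))\min\{s,\,k\log\nu\}+O(\log m).
\]
\end{proposition}

Its proof uses known protocols and is given in Appendix~\ref{app:sharp}. We now express the results as capacities, for the growth rates considered in \cite{ZF}.

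\begin{proposition}[Results for certain choices of $s$]\label{prop:cap}
Let each $\F_m$ be closed under renaming and negation.
\begin{enumerate}
\item If $s\sim\gamma m$ with $0<\gamma\le1$, then $\cbfc=C/\gamma$ with $L(R,n)=Rn$. This case does not need closure under negation.
\item If $s\sim m/\log m$, then $\cbfc=C$ with $L(R,n)=Rn\log n$.
\item If $s\sim m^{1/b}$ with $1<b\le2$, then $\cbfc=C$ with $L(R,n)=(Rn)^b$.
\item If $s\sim m^{1/b}$ with $b>2$, then $C\le\cbfc\le(b-1)C$ with $L(R,n)=(Rn)^b$.
\item If $s\sim(\log m)^{b+1}$ with $b>0$, then $C\le\cbfc\le\infty$ with $L(R,n)=2^{(Rn)^{1/(b+1)}}$.
\end{enumerate}
In Cases 4 and 5, scattered classes attain the lower value and Hamming balls attain the upper value.
\end{proposition}

Theorem~\ref{thm:main} rests on an achievability result, which needs no closure property, and on a non-asymptotic converse.

\begin{theorem}[Achievability]\label{thm:ach}
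Let $\F_m$ be arbitrary classes, and let $\lambda\in(0,1)$ satisfy $\log(m/\lambda)=o(s)$. Then $Cn^*(\F_m,\lambda)\le(1+o(1))s$. The encoder depends on the class only through $s$.
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
For every $\epsilon\in(0,1)$ there is a constant $K$, depending only on $\epsilon$, with the following property. Suppose that $\F$ is closed under renaming, $s\ge K\log m$, $0<\lambda\le1/K$, and an $(n,m,\F,\lambda)$ code exists. Then:
\begin{enumerate}
\item $nC\ge(1-\epsilon)\min\{s,\,k\log(1/\lambda)\}$.
\item If $\F$ is closed under negation, then $nC\ge(1-\epsilon)\min\{s,\,k\log(k/\lambda)\}$.
\item If $\F$ is closed under negation and $A$ is a level set with $\deg(A)\le km/K$, then $nC\ge(1-\epsilon)\log|A|-\epsilon s$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} compares Proposition~\ref{prop:cap} with the earlier bounds.

\begin{table}[htb]
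\centering
\begin{tabular}{llccc}
\toprule
$s$ & Rate function & Weight class, \cite{ZF} & Weight class, here & All closed classes\\
\midrule
$\gamma m$ & $Rn$ & $[\max\{C,C/(2\gamma)\},\,C/\gamma]$ & $C/\gamma$ & $C/\gamma$\\
$m/\log m$ & $Rn\log n$ & $[C/2,C]$ & $C$ & $C$\\
$m^{1/b}$, $1<b\le2$ & $(Rn)^b$ & $[C/2,C]$ & $C$ & $C$\\
$m^{1/b}$, $b>2$ & $(Rn)^b$ & $[C/2,C]$ & $C$ & $[C,(b-1)C]$\\
$(\log m)^{b+1}$ & $2^{(Rn)^{1/(b+1)}}$ & $[C/2,C]$ & $C$ & $[C,\infty]$\\
\bottomrule
\end{tabular}
\caption{Computation capacities. The last column covers every class closed under renaming and negation, and both ends of its intervals are attained.}
\label{tab}
\end{table}

We add some remarks, under the assumptions of Theorem~\ref{thm:main}.
\begin{itemize}
\item The weight classes need $(1+o(1))(\log w)/C$ channel uses, so the converse of \cite{ZF} is tight in the medium regime.
\item The conjunctions of Example~\ref{ex:and} with $d\sim\gamma m$ have capacity $C/\gamma$. The normal forms of Example~\ref{ex:dnf} satisfy $Cn^*\sim\min\{m,d+\log t\}$, as one sees by passing to subsequences on which (a) or (d) applies.
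\item The converse uses the channel only through the bound $nC$ on the mutual information between the message and the receiver's observation. It therefore holds with feedback and with shared randomness. In particular, when $d\le m/4$ and $\log m=o(d\log(d/\lambda))$, the one-way complexity of the $d$-Hamming distance problem is $(1+o(1))\min\{mh(d/m),\,d\log(d/\lambda)\}$.
\item Outside cases (a)--(d) we determine the extreme values for a given $s$, but not the blocklength of each individual class. We do not treat the small regime $s=O(\log m)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:cap}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:ach} and parts 1 and 2 of Theorem~\ref{thm:conv} give \eqref{eq:main}. Note that $k\to\infty$ by \eqref{eq:klarge}.

In case (a) we have $k=\Omega(m)$, so eventually $k\log(1/\lambda)\ge m\ge s$. In case (b), \eqref{eq:sk} gives $s\le k\log m\le k\log(1/\lambda)$ once $k\ge e$. In case (c), \eqref{eq:klarge} gives $k\ge m^{1/2-o(1)}$, and hence $s\le k\log(em/k)\le(1+o(1))k\log k$. Case (d) follows from part 3 of Theorem~\ref{thm:conv}.
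\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
Write $s\sim\sigma(m)$, where $\sigma$ is the eventually increasing function named in each case. In Case 1 we first use the rate function $Rn/\gamma$ and rescale at the end. Then $\sigma(\lceil L(R,n)\rceil)\sim Rn$ in all five cases. Theorem~\ref{thm:ach} with $\lambda=1/\log m$ shows that every $R<C$ is achievable.

For the upper bounds, fix $\epsilon$ and a sufficiently small constant $\lambda$. In Cases 1--3, and for scattered classes, Theorem~\ref{thm:conv} and the estimates in the preceding proof give $nC\ge(1-2\epsilon-o(1))\sigma(m)$. A code with $m\ge L(R-\eta,n)$ has $\sigma(m)\ge(1-o(1))(R-\eta)n$. Hence $\cbfc\le C$.

In Case 4 we have $\log k\sim b^{-1}\log m$ and $s\sim k(1-b^{-1})\log m$, so $k\log k\sim s/(b-1)$. The same argument gives $\cbfc\le(b-1)C$.

Finally, take balls whose radius is the least $d$ with $mh(d/m)\ge\sigma(m)$, and apply Proposition~\ref{prop:sharp} with $\lambda=1/\log m$. It gives $Cn^*\le(1+o(1))\sigma(m)/(b-1)$ in Case 4, and $n^*=o(\sigma(m))$ in Case 5.
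\end{proof}

\section{Proof of Theorem~\ref{thm:ach} and Theorem~\ref{thm:conv}}

\subsection{Proof of achievability}

We use the following result of Guruswami, Umans and Vadhan.

\begin{proposition}[\cite{GUV}]\label{prop:guv}
Fix $\alpha>0$. For all integers $2\le N\le2^m$ and all $\xi\in(0,1)$ there is a map $\Gamma:\{0,1\}^m\times[D]\to\mathcal Z$ with
\[
D=O\big((m\log N/\xi)^{1+1/\alpha}\big),\qquad|\mathcal Z|\le D^2N^{1+\alpha},
\]
such that the image $\Gamma(B)$ of $B\times[D]$ has at least $(1-\xi)D|B|$ elements whenever $|B|\le N$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Fix $\alpha\in(0,C)$. Apply Proposition~\ref{prop:guv} with $N=\min\{2^m,2^{s+1}\}$ and $\xi=1/q$, where $q=\lceil4/\lambda\rceil$. Appending a symbol from $[q]$ to both the seed and the output preserves the expansion and makes $\xi D$ an integer. We then have $\log|\mathcal Z|\le(1+\alpha)s+o(s)$.

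\emph{Encoder.} Choose $u\in[D]$ uniformly. Send $|x|$ and $\Gamma(x,u)$ with a transmission code of rate $C-\alpha$. Such codes have exponentially small maximal error probability \cite{Gal}. Since $\log(1/\lambda)=o(s)$, this error is eventually at most $\lambda/2$.

\emph{Decoder.} Let $f$ agree with a symmetric function $g$ outside a set $E$ with $|E|\le2^s$. Start with $B=E$. As long as some $x\notin B$ satisfies $\Pr_u[\Gamma(x,u)\in\Gamma(B)]>2\xi$, add it to $B$. If $E$ is empty, nothing is added. Otherwise fewer than $|E|$ points are added, because after $|E|$ additions we would have $|B|\le N$ and
\[
|\Gamma(B)|<D|E|+(1-2\xi)D|E|=(1-\xi)D|B|.
\]
So the final set has $|B|\le N$. By Hall's theorem there are disjoint sets $Z_x\subseteq\Gamma(\{x\})$, $x\in B$, each of size $(1-\xi)D$. If the received symbol lies in some $Z_{x'}$, the decoder outputs $f(x')$. Otherwise it outputs $g(x)$, which it knows from $|x|$.

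Suppose the pair is received correctly. A message $x\in B$ is then answered correctly unless its symbol misses $Z_x$, which has probability at most $\xi$. A message $x\notin B$ is answered correctly unless its symbol lies in $\Gamma(B)$, which has probability at most $2\xi$. The total error is at most $\lambda$, and $n\le(1+\alpha+o(1))s/(C-\alpha)$. Let $\alpha\to0$.
\end{proof}

\subsection{Proof of the converse}

The proof has two parts. We first show that the channel output carries much information about a set of messages if the receiver can detect a single error in a guessed block of coordinates. We then use the closure properties to build such tests from one arbitrary function.

Fix $\epsilon\in(0,1/8]$. It suffices to prove Theorem~\ref{thm:conv} with $7\epsilon$ in place of $\epsilon$. Fix $\delta\in(0,1/4]$ with
\begin{equation}\label{eq:delta}
h(2\delta)\le\epsilon\,h(2^{-11}).
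\end{equation}
Throughout, $K$ is sufficiently large in terms of $\epsilon$, and a code as in Theorem~\ref{thm:conv} is fixed. We have $m\ge s\ge K$, and $k\ge K/3$ by \eqref{eq:klarge}.

Call a Boolean function \emph{decodable} if it can be recovered from $Y^n$ with error at most $\delta$ for every message. By the union bound, any Boolean combination of at most $\delta/\lambda$ members of $\F$ is decodable.

For a nonempty set $B$ of messages, let $\I(B)$ be the maximum of $I(M;Y^n)$ over random messages $M$ supported on $B$. Then $\I$ is monotone and $\I(B)\le nC$. Suppose that $B_u\subseteq B$ are disjoint and nonempty, and that $U$ is a random index. Draw $M$ from the maximizing distribution on $B_U$. The chain rule gives
\begin{equation}\label{eq:chain}
\I(B)\ge I(U;Y^n)+\E\,\I(B_U).
\end{equation}

Let $V(B)$ be the set of coordinates that are not constant on $B$, and let $\Delta(B)$ be the diameter of $B$. For $\theta\in[0,1/2]$ define
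\[
\Psi_\theta(B):=\log|B|-2\theta|V(B)|-\log\max\{1,2\Delta(B)\}.
\]
Every nonempty $B'\subseteq B$ satisfies
\begin{equation}\label{eq:psi}
\Psi_\theta(B')\ge\Psi_\theta(B)-\log(|B|/|B'|).
\end{equation}
Given $\alpha\in(0,1-\epsilon]$, call $B$ \emph{critical} if it is minimal under inclusion among the nonempty sets with $\I(B)<\alpha\Psi_\theta(B)$. A singleton has $\Psi_\theta=0$, so a critical set has diameter at least $1$.

\begin{lemma}[Critical sets]\label{lem:critical}
Let $B$ be critical, with diameter $\Delta$.
\begin{enumerate}
\item Each coordinate in $V(B)$ takes each value on at least $\theta|B|$ points of $B$.
\item There is no random decodable function $\varphi$ such that $\Pr[\varphi(x)\ne\varphi(x')]\ge2^{-9}$ for all $x,x'\in B$ with $|x+x'|>\Delta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every nonempty proper subset $B'$ has $\Psi_\theta(B')<\Psi_\theta(B)$, since otherwise $\I(B)\ge\I(B')\ge\alpha\Psi_\theta(B)$. If claim 1 fails, fix the offending coordinate to its more frequent value. This lowers $\log|B|$ by at most $-\log(1-\theta)\le2\theta$ and removes a coordinate from $V(B)$. So $\Psi_\theta$ does not decrease, a contradiction.

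Likewise, no ball of radius $\Delta/4$ contains half of $B$. Passing to that part of $B$ would cost at most one bit in $\log|B|$, and would gain at least one bit in the diameter term. Thus two independent uniform points of $B$ are more than $\Delta/4$ apart with probability at least $1/2$.

If claim 2 fails, some realization of $\varphi$ therefore separates two such points with probability at least $2^{-10}$. It splits $B$ into parts $B_0,B_1$ of relative sizes $1-q,q$, both at least $2^{-11}$. Let $\Pr[U=1]=q$. Fano's inequality, \eqref{eq:chain}, \eqref{eq:psi} and minimality give
\[
\I(B)\ge h(q)-h(\delta)+\alpha\big(\Psi_\theta(B)-h(q)\big)\ge\alpha\Psi_\theta(B),
\]
where the last step uses $1-\alpha\ge\epsilon$ and \eqref{eq:delta}. This is a contradiction.
\end{proof}

\begin{definition}[Testable sets]
A set $B$ is \emph{$t$-testable} if, for every $c\in B$ and every $T\subseteq[m]$ with $|T|\le t$, there is a random decodable function $\varphi$, called a test, such that for all $x\in B$:
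\begin{itemize}
\item if $d_T(x,c)=0$, then $\varphi(x)=0$ always;
\item if $d_T(x,c)=1$, then $\varphi(x)=1$ with probability at least $1-\delta$.
\end{itemize}
\end{definition}

Nothing is required when $d_T(x,c)\ge2$. Subsets of a $t$-testable set are $t$-testable.

\begin{lemma}[Information in a testable set]\label{lem:info}
Let $t\ge8$ be an integer and $\theta\in(0,1/2]$. Every nonempty $t$-testable set satisfies $\I(B)\ge\alpha\Psi_\theta(B)$, where
\[
\alpha:=(1-\epsilon)\min\left\{1,\frac{\log(t/4)}{\log(2/\theta)}\right\}.
\]
\end{lemma}

\begin{proof}
Otherwise there is a critical $t$-testable set $B$. Write $V=V(B)$ and $\Delta=\Delta(B)$, and fix $c\in B$.

\textbf{Case 1 ($|V|\le4t\Delta$).} Let $T$ be the set formed by $N=\lceil|V|/(4\Delta)\rceil\le t$ independent uniform samples from $V$. Take $x,x'\in B$ with $|x+x'|>\Delta/4$. Let $Z$ be the set of coordinates at which $x$ or $x'$ differs from $c$, so that $|Z|\le2\Delta$. The probability that one sample is a coordinate at which $x$ and $x'$ differ, and all other samples avoid $Z$, is at least
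\[
N\,\frac{\Delta}{4|V|}\left(1-(N-1)\frac{2\Delta}{|V|}\right)\ge\frac1{32}.
\]
In that event $\{d_T(x,c),d_T(x',c)\}=\{0,1\}$. So the test for $(c,T)$ separates $x$ and $x'$ with overall probability at least $(1-\delta)/32$. This contradicts Lemma~\ref{lem:critical}.

\textbf{Case 2 ($|V|>4t\Delta$).} Let $T$ be a uniform $t$-subset of $V$. For $i\in T$ put
\[
B_i:=\{x\in B:x_i\ne c_i,\ d_T(x,c)=1\}.
\]
By Lemma~\ref{lem:critical}, at least $\theta|B|$ points of $B$ have $x_i\ne c_i$. Given that $i\in T$, each of them lies outside $B_i$ with probability at most $t\Delta/|V|<1/4$. By Markov's inequality, $|B_i|\ge\theta|B|/2$ with conditional probability at least $1/2$. Hence we can fix $T$ so that at least $t/2$ of its elements have this property.

Select $2^r$ of them, where $r=\lfloor\log(t/2)\rfloor\ge\log(t/4)$, and label them by the strings in $\{0,1\}^r$. The corresponding sets $B_i$ are disjoint and do not contain $c$. Let $T_a$ consist of the selected coordinates whose label has a one in position $a$. For $x\in B_i$, the $a$th bit of the label of $i$ equals $d_{T_a}(x,c)$. The test for $(c,T_a)$ lets the receiver recover this bit with error at most $2\delta$.

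Let $U$ be uniform on the selected coordinates. Its label bits are independent, so Fano's inequality gives $I(U;Y^n)\ge r(1-h(2\delta))\ge(1-\epsilon)r$. By \eqref{eq:chain}, \eqref{eq:psi} and minimality,
\[
\I(B)\ge(1-\epsilon)\log(t/4)+\alpha\big(\Psi_\theta(B)-\log(2/\theta)\big)\ge\alpha\Psi_\theta(B),
\]
a contradiction.
\end{proof}

It remains to find large testable sets. For renaming alone, one identity suffices.

\begin{lemma}[Tests from renaming]\label{lem:rename}
Suppose that $x_j=1$, $x_l=0$ and $f(x)\ne f(\tau_{jl}x)$. Then for every $i\notin\{j,l\}$,
\begin{equation}\label{eq:read}
x_i=f(\tau_{ij}x)\oplus f(\tau_{jl}\tau_{ij}x).
\end{equation}
Consequently there is a $\lfloor\delta/(2\lambda)\rfloor$-testable set $B$ with $|B|\ge2^s/(2m)$.
\end{lemma}

\begin{proof}
If $x_i=1$, then $\tau_{ij}x=x$ and the right side of \eqref{eq:read} is $1$. If $x_i=0$, then $\tau_{ij}x$ has zeros at both $j$ and $l$, and the right side is $0$.

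By Lemma~\ref{lem:weight}, there are $f\in\F$ and $j,l$ with $D_f(\tau_{jl})\ge2^s/m$. Exactly half of the points counted here have $x_j=1$ and $x_l=0$. Let $B$ be the set of these points. On $B$, each coordinate is constant or is the sum of two members of $\F$. So $\one_{d_T(x,c)>0}$ agrees on $B$ with a Boolean combination of at most $2|T|$ members.
\end{proof}

Negation will increase the size of the tests by a factor of order $k$. We need two preparations. The first is proved in Appendix~\ref{app:spectral}.

\begin{lemma}\label{lem:spectral}
Put $\kappa:=324k$. If a subset of the hypercube has at most $2^{2s}$ points, then the adjacency matrix $G$ of the subgraph it induces satisfies $\|G\|^2\le\kappa m$.
\end{lemma}

\begin{lemma}[Freezing coordinates]\label{lem:freeze}
There is $\omega\in(0,1)$, depending only on $\epsilon$, with the following property. Suppose that each point $a$ of a nonempty set $A'$ is assigned a set $J$ of at most $\omega k$ coordinates, together with at most four named subsets of $J$. Then there is $B\subseteq A'$ with $\log|B|\ge\log|A'|-\epsilon s/2$ on which $J$, the named subsets and the restriction of $a$ to $J$ are all constant.
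\end{lemma}

\begin{proof}
There are at most $2^{mh(\omega k/m)}$ choices of $J$, and the other data take five bits for each element of $J$. By \eqref{eq:sk},
\[
mh(\omega k/m)+5\omega k\le\omega k\log\frac{em}{\omega k}+5\omega k\le\omega\big(6+\log(e/\omega)\big)s.
\]
This is at most $\epsilon s/2$ for small $\omega$. Take the most frequent data.
\end{proof}

The idea of the next lemma is as follows. Exchanging the coordinates of $x+c$ in $T$ with frozen coordinates does nothing if $d_T(x,c)=0$, and flips two bits of $x$ if $d_T(x,c)=1$. When these flips often lead out of a level set $A$, we have a test. For a Hamming sphere they usually do not. In that situation we start from a point just outside $A$, and use the flips to get back in.

\begin{lemma}[Tests from renaming and negation]\label{lem:negate}
Suppose that $\F$ is also closed under negation and $k\le m/2000$. Then there is a $t$-testable set $B$ with $\log|B|\ge(1-\epsilon)s$ and $t\ge c_0k/\lambda$, where $c_0>0$ depends only on $\epsilon$.
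\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weight}, some $f\in\F$ has a level set $A$ with $2^{s-1}\le|A|\le2m2^s$. Put
\[
\eta:=\frac{\omega}{10404},\qquad r:=\lceil\eta k\rceil,\qquad\zeta:=\frac{\eta^2}{16\cdot324^2}.
\]
For large $K$ we have $2\le r\le2\eta k$.

\textbf{Step 1 (counting paths).} Let $p(b)$ be the number of pairs $(i,l)\in[m]^2$ with $b+e_i+e_l\in A$. At most $m^2|A|\le2^{2s}$ points lie within distance $2$ of $A$. If $G$ is the adjacency matrix of this neighbourhood, then $p=G^2\one_A$ on it, and $p=0$ elsewhere. Lemma~\ref{lem:spectral} gives
\begin{equation}\label{eq:paths}
\sum_{a\in A}p(a)\le\kappa m|A|,\qquad\sum_bp(b)^2\le\kappa^2m^2|A|.
\end{equation}
Let $H_b$ be the graph on $[m]$ whose edges are the pairs $\{i,l\}$, $i\ne l$, with $b+e_i+e_l\in A$. Its number of edges satisfies $|H_b|\le p(b)/2$.

Choose $a\in A$ and an $r$-subset $J_0\subseteq[m]$ uniformly and independently. Choose a uniform pair $\{j,j'\}\subseteq J_0$, and set $b:=a+e_j+e_{j'}$. Then $(b,\{j,j'\})$ is uniform among all pairs consisting of a point and an edge of its graph. In particular, given $b$, the pair $\{j,j'\}$ is a uniform edge of $H_b$. By \eqref{eq:paths},
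\begin{equation}\label{eq:twoevents}
\Pr[b\in A]\le\frac{\kappa}{m-1}\le\frac14,\qquad
\E|H_b|=\frac{\sum_{b'}|H_{b'}|^2}{\binom m2|A|}\le\kappa^2.
\end{equation}

\textbf{Step 2 (free coordinates lie in a dense core).} Call $i\notin J_0$ \emph{free} if $a+e_i+e_l\in A$ for at least $(1-\eta)r$ indices $l\in J_0$. The expected number of pairs $(i,l)\in[m]\times J_0$ with $a+e_i+e_l\in A$ is at most $r\kappa$, by \eqref{eq:paths}. So the expected number of free coordinates is at most $2\kappa$.

Given $a$ and $J_0$, a free $i$ satisfies both $a+e_i+e_j\in A$ and $a+e_i+e_{j'}\in A$ with probability at least $1-2\eta$. These two points are $b+e_i+e_{j'}$ and $b+e_i+e_j$. In that event $\{i,j,j'\}$ is therefore a triangle of $H_b$.

Delete vertices of $H_b$ of current degree less than $r$, one at a time, for as long as possible. Call the remaining set the \emph{core}. Deleting a vertex of degree $d<r$ destroys $d$ edges and at most $dr/2$ triangles. Hence at most $r|H_b|/2$ triangles are not contained in the core, and a uniform edge lies in at most $3r/2$ of them on average.

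Let $J_2$ be the set of free coordinates outside the core. Each of them either fails to form a triangle with $\{j,j'\}$, or forms one that is not contained in the core. Thus
\begin{equation}\label{eq:residual}
\E|J_2|\le4\eta\kappa+3r/2\le1300r.
\end{equation}

\textbf{Step 3 (freezing).} By \eqref{eq:twoevents}, \eqref{eq:residual} and Markov's inequality, the three conditions
\[
b\notin A,\qquad|H_b|\le4\kappa^2,\qquad|J_2|\le5200r
\]
hold together with probability at least $1/4$. So for at least $|A|/4$ points $a$ we can fix $J_0,j,j'$ that satisfy them.

Consider such a point. If its core is empty, put $J_1=\emptyset$. Otherwise the core has minimum degree at least $r$, and at most $2|H_b|/r\le8\kappa^2/r\le r/(2\zeta)$ vertices. Each core vertex is thus adjacent to at least a fraction $2\zeta$ of the core. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, it has fewer than $\zeta r$ neighbours in a uniform $r$-subset of the core with probability at most $e^{-2\zeta^2r}$. For large $K$ we have $re^{-2\zeta^2r}<2\zeta$. So we can fix an $r$-subset $J_1$ in which every core vertex has at least $\zeta r$ neighbours.

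The set $J:=J_0\cup J_1\cup J_2$ has at most $5202r\le\omega k$ elements. Lemma~\ref{lem:freeze} gives a set $B\subseteq A$ on which $J_0$, $J_1$, $J_2$, $\{j,j'\}$ and all coordinates in $J$ are constant, with
\[
\log|B|\ge s-3-\epsilon s/2\ge(1-\epsilon)s.
\]
Put $u_0:=0$ and $u_1:=e_j+e_{j'}$. Every $x\in B$ has the following two properties.
\begin{itemize}
\item[(P1)] $\one_A(x+u_z)=1-z$ for $z=0,1$.
\item[(P2)] For every $i\notin J$ there is $z\in\{0,1\}$ such that $\one_A(x+u_z+e_i+e_l)=z$ for at least $\zeta r$ indices $l\in J_z$.
\end{itemize}
For (P2), take $z=0$ if $i$ is not free, and use $\eta\ge\zeta$. If $i$ is free, it lies in the core because $i\notin J_2$, and we take $z=1$.

\textbf{Step 4 (the test).} Let $c\in B$, and let $T'\subseteq[m]\setminus J$ have at most $r$ elements. For $z\in\{0,1\}$ with $J_z\ne\emptyset$, choose a uniform injection $\phi:T'\to J_z$. Let $\pi$ exchange $i$ and $\phi(i)$ for all $i\in T'$, and set
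\[
g(x):=\pi(x+c)+c+u_z.
\]
The map $g$ preserves the parity of $|x|$, and $f\circ g\in\F$. So on $B$ the value $\one_A(g(x))$ is determined by one member of $\F$. We say that this \emph{probe} fires if $\one_A(g(x))=z$.

For $x\in B$, the vector $x+c$ vanishes on $J$. If $d_{T'}(x,c)=0$, then $g(x)=x+u_z$, and the probe does not fire by (P1). If $i$ is the only coordinate of $T'$ at which $x$ differs from $c$, then $g(x)=x+u_z+e_i+e_{\phi(i)}$. By (P2), the probe then fires with probability at least $\zeta$ for at least one $z$.

Let $N:=\lceil\zeta^{-1}\ln(1/\delta)\rceil$ and $t:=r\lfloor\delta/(2N\lambda)\rfloor$. Given $T$ with $|T|\le t$, split $T\setminus J$ into at most $t/r$ blocks of size at most $r$. Run $N$ independent probes for each block and each available $z$, and let $\varphi=1$ if any of them fires. This uses at most $\delta/\lambda$ members of $\F$. A single disagreement is missed with probability at most $(1-\zeta)^N\le\delta$. Hence $B$ is $t$-testable, and $t\ge\eta\delta k/(4N\lambda)$ for large $K$.
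\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\textbf{Parts 1 and 2.} If $k>m/2000$, then $k\log(1/\lambda)\ge s$ for large $K$, and part 2 follows from part 1. So in part 2 we may assume $k\le m/2000$.

Put $\nu=1/\lambda$ in part 1 and $\nu=k/\lambda$ in part 2, so that $\nu\ge K$. Lemma~\ref{lem:rename} or Lemma~\ref{lem:negate} provides a $t$-testable set $B$ with $\log|B|\ge(1-\epsilon)s$, where $t/\nu$ is bounded below in terms of $\epsilon$. For large $K$ we therefore have
\[
t\ge8,\qquad\log(t/4)\ge(1-\epsilon)\log\nu,\qquad\log(1/\epsilon)\le\epsilon\log\nu.
\]
Take $\theta:=\epsilon s/m$. Then
\[
\Psi_\theta(B)\ge(1-\epsilon)s-2\epsilon s-\log(2m)\ge(1-4\epsilon)s.
\]
By \eqref{eq:sk},
\[
\log\frac2\theta\le\log\frac mk+\log\frac1\epsilon\le\frac sk+\epsilon\log\nu\le(1+\epsilon)\max\Big\{\frac sk,\log\nu\Big\}.
\]
Lemma~\ref{lem:info} now gives
\[
nC\ge\I(B)\ge\frac{(1-\epsilon)^2(1-4\epsilon)}{1+\epsilon}\min\{s,k\log\nu\}\ge(1-7\epsilon)\min\{s,k\log\nu\}.
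\]

\textbf{Part 3.} Let $A$ be a level set of $f\in\F$ with $\deg(A)\le km/K$. At least half of the points $a\in A$ have at most $2km/K$ points of $A$ at distance $2$. Consider such a point, and call $i$ \emph{loose} if $a+e_i+e_l\in A$ for more than $m/2$ indices $l\in[m]$. A loose coordinate accounts for at least $m/4$ points at distance $2$, and each point is counted at most twice. So there are at most $16k/K$ loose coordinates. Since $2km/K<\binom m2$, there is also a pair $\{j,j'\}$ with $a+e_j+e_{j'}\notin A$.

The loose coordinates and this pair together number at most $16k/K+2\le22k/K\le\omega k$. Freezing them by Lemma~\ref{lem:freeze} gives $B\subseteq A$ with
\[
\log|B|\ge\log|A|-1-\epsilon s/2.
\]
No coordinate in $V(B)$ is loose for any point of $B$. Moreover, $x_j$ and $x_{j'}$ are constant on $B$, and $f(x)\ne f(x+e_j+e_{j'})$ there. After negating these two variables if necessary, identity \eqref{eq:read} applies. So every coordinate agrees on $B$ with a decodable function.

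We claim that $\I(B)\ge(1-\epsilon)\Psi_0(B)$. Otherwise $B$ has a subset $B'$ that is critical for $\alpha=1-\epsilon$ and $\theta=0$. Let $\Delta$ be its diameter. If $\Delta>m/8$, a uniform coordinate separates any two points at distance more than $\Delta/4$ with probability at least $1/32$. This contradicts Lemma~\ref{lem:critical}.

Suppose then that $\Delta\le m/8$. Fix $c\in B'$ and put $N:=\lceil m/(12\Delta)\rceil$. Choose $i_1,l_1,\dots,i_N,l_N$ uniformly and independently in $[m]$, and set
\[
g(x):=\tau_{i_1l_1}\cdots\tau_{i_Nl_N}(x+c)+c.
\]
This map preserves parity, and $f\circ g\in\F$. Take $x,x'\in B'$ with $|x+x'|>\Delta/4$. Let $Z$ be the set of coordinates at which either differs from $c$, so that $|Z|\le2\Delta\le m/4$. For $q\in[N]$, consider the event that
\begin{itemize}
\item $x$ and $x'$ differ at $i_q$;
\item $l_q\notin Z$ and $y+e_{i_q}+e_{l_q}\notin A$, where $y$ is the one of $x,x'$ that differs from $c$ at $i_q$;
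\item the other $2(N-1)$ indices avoid $Z\cup\{l_q\}$.
\end{itemize}
The first condition has probability at least $\Delta/(4m)$. The second has conditional probability at least $1/4$, because $i_q$ is not loose for $y$. The third has conditional probability at least $1-2(N-1)\cdot3\Delta/m\ge1/2$. The events for different $q$ are disjoint, so their union has probability at least $N\Delta/(32m)\ge1/384$.

On this union, $g$ maps $y$ out of $A$ and fixes the other point. So $f\circ g$ separates $x$ and $x'$ with probability at least $2^{-9}$, which again contradicts Lemma~\ref{lem:critical}. This proves the claim, and
\[
nC\ge(1-\epsilon)\big(\log|A|-1-\epsilon s/2-\log(2m)\big)\ge(1-\epsilon)\log|A|-\epsilon s.\qedhere
\]
\end{proof}

\appendices

\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

We use two observations. First, $D_f(gg')\le D_f(g)+D_f(g')$. Second, the average of $D_f(g)$ over a group of bijections is at least the distance from $f$ to the functions invariant under that group. Indeed, an orbit $O$ on which the less frequent value of $f$ has frequency $q$ contributes $2q(1-q)|O|\ge q|O|$ to the average.

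If $f$ is symmetric after $S(f)$ changes, then $D_f(\tau_{ij})\le2S(f)$. Every permutation is a product of fewer than $m$ transpositions, so the two observations give the other inequality of part 1.

For part 2, functions of the parity are symmetric, so $S(f)\le S'(f)$. Let $i\ne j$. If $x_i\ne x_j$, then $x+e_i+e_j=\tau_{ij}x$. Hence at most $2S(\F)$ such points satisfy $f(x+e_i+e_j)\ne f(x)$. Applying this to the member $x\mapsto f(x+e_i)$ gives the same bound for the points with $x_i=x_j$. A vector of even weight is a sum of at most $m/2$ vectors $e_i+e_j$, so every translation $g$ by such a vector has $D_f(g)\le2mS(\F)$. Averaging over these translations gives $S'(f)\le2mS(\F)$.

Finally, choose $f$ with $S(f)=S(\F)$. In each parity class, take the set on which $f$ has its less frequent value, breaking ties arbitrarily. The sizes of these two sets add up to $S'(f)$, and the larger one is the required level set.

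\section{Proof of Lemma~\ref{lem:spectral}}\label{app:spectral}

Put $\rho:=k/m$. The function $\psi(p):=\sqrt p\log(e^2/p)$ is increasing on $(0,1]$, and $\psi(p)/4\le h(p)/\sqrt p\le\psi(p)$ on $(0,1/2]$. For $\rho\le p\le1/2$ it follows that $h(p)/\sqrt p\ge h(\rho)/(4\sqrt\rho)$. Therefore
\begin{equation}\label{eq:sqrt}
\sqrt p\le\sqrt\rho\,\big(1+4h(p)/h(\rho)\big)\qquad\text{for all }p\in[0,1/2].
\end{equation}

By the Perron--Frobenius theorem, $\|G\|=\langle g,Gg\rangle$ for a nonnegative unit vector $g$. Let $X$ be a random point with distribution $g^2$. Let $P_i$ be the smaller of the two conditional probabilities of $X_i$, given the other coordinates $X_{-i}$. Then
\[
\sum_i\E\,h(P_i)=\sum_iH(X_i\mid X_{-i})\le H(X)\le2s=2mh(\rho).
\]
Together with \eqref{eq:sqrt}, this gives
\[
\|G\|=\sum_i\E\big[2\sqrt{P_i(1-P_i)}\big]\le2\sqrt\rho\,(m+8m)=18\sqrt{km}.
\]

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

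Since $d\to\infty$ and $d\le m/4$, we have $\log m=o(d\log(m/d))$. By Example~\ref{ex:balls}, $s/\log m\to\infty$ and $k\le d$. Concavity of $h$ gives
\[
(d-k)\log\frac{m-d}{d}\le mh(d/m)-s=O(\log m),
\]
so $k\sim d$. In view of Theorem~\ref{thm:ach}, it remains to show that $Cn^*\le(1+o(1))d\log\nu+O(\log m)$. We first describe noiseless schemes with shared randomness and error at most $\lambda/4$. Both assign the coordinates independently and uniformly to $q$ buckets.

\emph{Bits of sparse messages} (cf.\ \cite{CFGMW}). Take $q=\lceil4d/\lambda\rceil$. If $|x|\le d$, send the set of buckets that contain a one of $x$. Otherwise send the empty set. The receiver outputs $1$ if the bucket of $j$ was sent. The error is at most $d/q\le\lambda/4$, and the message has at most $\lceil d\log(eq/d)\rceil=d\log(1/\lambda)+O(d)$ bits.

\emph{Balls} (cf.\ \cite{HSZZ}). Take $q=\lceil16(d+1)^2/\lambda\rceil$, and let $\Phi x\in\{0,1\}^q$ list the parities of $x$ on the buckets. The map $\Phi$ is linear, and $|\Phi z|\le|z|$. Suppose that $|z|>d$, and build $\Phi z$ by inserting the ones of $z$ one at a time. If the final weight is at most $d$, then one of the last $d+1$ insertions lowers the weight from a value at most $2d+1$. This has probability at most $(d+1)(2d+1)/q\le\lambda/8$.

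Let $N\le(eq/d)^d$ be the volume of a ball of radius $d$ in $\{0,1\}^q$. The transmitter sends the value at $\Phi x$ of a uniformly random function with $\lceil8N/\lambda\rceil$ possible values. A receiver with centre $y$ outputs $1$ if some point within distance $d$ of $\Phi y$ has the same value. The error is at most $\lambda/4$, and the message has $d\log(d/\lambda)+O(d+\log(1/\lambda))$ bits.

We remove the shared randomness by Newman's argument \cite{New}. There are at most $4^m$ pairs $(x,f)$. By Hoeffding's inequality and the union bound, some list of $O(m/\lambda^2)$ realizations has average error at most $\lambda/2$ for every pair. The transmitter chooses a uniform entry of the list and sends its index as well. The total is $(1+o(1))d\log\nu+O(\log m)$ bits. Since $\log(1/\lambda)=o(d\log\nu)$, these bits can be sent at any fixed rate below $C$ with error at most $\lambda/2$. This proves the proposition.

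\begin{thebibliography}{99}

\bibitem{ZF} J.~Zhu and M.~Frey, ``Capacity regimes for Boolean function computation via channels,'' arXiv:2608.10816, 2026.

\bibitem{ZFisit} J.~Zhu and M.~Frey, ``Beyond identification: Computing Boolean functions via channels,'' arXiv:2601.12640, 2026.

\bibitem{AD} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{Ahl} R.~Ahlswede, ``General theory of information transfer: Updated,'' \emph{Discrete Appl. Math.}, vol.~156, no.~9, pp.~1348--1388, 2008.

\bibitem{HYZ} Y.~He, G.~Yu, and J.~Zhu, ``Task-oriented Boolean function computation: Practical code constructions,'' arXiv:2610.01228, 2026.

\bibitem{GKS} B.~Ghazi, P.~Kamath, and M.~Sudan, ``Communication complexity of permutation-invariant functions,'' in \emph{Proc. SODA}, 2016; arXiv:1506.00273.

\bibitem{HSZZ} W.~Huang, Y.~Shi, S.~Zhang, and Y.~Zhu, ``The communication complexity of the Hamming distance problem,'' \emph{Inf. Process. Lett.}, vol.~99, no.~4, pp.~149--153, 2006.

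\bibitem{Sag} M.~Sa\u{g}lam, ``Near log-convexity of measured heat in (discrete) time and consequences,'' in \emph{Proc. FOCS}, 2018; arXiv:1808.06717.

\bibitem{CFGMW} L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky, and M.~Wegman, ``Exact and approximate membership testers,'' in \emph{Proc. STOC}, 1978.

\bibitem{JW} T.~S. Jayram and D.~P. Woodruff, ``Optimal bounds for Johnson--Lindenstrauss transforms and streaming problems with subconstant error,'' \emph{ACM Trans. Algorithms}, vol.~9, no.~3, 2013.

\bibitem{BMRV} H.~Buhrman, P.~B. Miltersen, J.~Radhakrishnan, and S.~Venkatesh, ``Are bitvectors optimal?'' \emph{SIAM J. Comput.}, vol.~31, no.~6, pp.~1723--1744, 2002.

\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol.~56, no.~4, 2009.

\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron, ``On randomized one-round communication complexity,'' \emph{Comput. Complexity}, vol.~8, no.~1, pp.~21--49, 1999.

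\bibitem{FX} V.~Feldman and D.~Xiao, ``Sample complexity bounds on differentially private learning via communication complexity,'' \emph{SIAM J. Comput.}, vol.~44, no.~6, pp.~1740--1764, 2015.

\bibitem{Sam} A.~Samorodnitsky, ``A modified logarithmic Sobolev inequality for the Hamming cube and some applications,'' arXiv:0807.1679, 2008.

\bibitem{Gal} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{New} I.~Newman, ``Private vs.\ common random bits in communication complexity,'' \emph{Inf. Process. Lett.}, vol.~39, no.~2, pp.~67--71, 1991.

\end{thebibliography}

\end{document}
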